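# Picard CG and Picard SSOR converge with any number of inner steps for symmetric positive definite absolute value equations with ‖A⁻¹‖ < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact Picard methods for $Ax-|x|=b$, where $A$ is symmetric with eigenvalues in $[\mu,\nu]$ and $\mu>1$. We prove that the Picard CG method reduces an energy error at every outer step, however few inner steps are taken, and we give a reduction factor in closed form. This factor is attained for one inner step. For any fixed number of inner steps, it determines the worst-case number of outer steps within a factor of two. For preconditioned CG, and for convergent symmetric splittings, we find the exact worst-case factor of one outer step. In particular, Picard SSOR converges for every relaxation parameter in $(0,2)$ and all inner iteration numbers.

**Keywords:** Absolute value equation, Picard iteration, conjugate gradient method, matrix splitting, convergence factor.

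**2020 MSC:** 65H10, 65F10.

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b,\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and the absolute value taken entrywise; see [5] for a survey. If $\eta=\|A^{-1}\|_2<1$, then (1.1) has a unique solution $x^*$ [7], and the Picard iteration $Ax^{k+1}=|x^k|+b$ of [12] converges to it. Following Bai and Yang [1], several authors replaced the exact solve by $l_k$ steps of an inner iteration [4, 8, 14]. Their convergence theorems require sufficiently many inner steps.

Lv and Ma [6] used splitting iterations and the conjugate gradient (CG) method as inner solvers. For a splitting with iteration matrix $R$, they prove convergence when $\|R\|_2<(1-\eta)/(1+\eta)$ [6, Theorems 3.3, 3.8 and 3.9]. For CG and symmetric positive definite $A$, the proof of their Theorem 4.3 gives

$$\|x^{k+1}-x^*\|_A\le\big(\eta+(1+\eta)\delta_{l_k}\big)\|x^k-x^*\|_A,\tag{1.2}$$

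where $\delta_l$ is the Chebyshev bound (2.3) for $l$ CG steps. That theorem asserts convergence whenever $\eta<1$, but its last step uses $\eta+(1+\eta)\delta_1<1$. This inequality holds only if $\operatorname{cond}(A)<1/\eta$, and it fails for Example 5.3 of [6]. Thus (1.2) proves convergence only when the inner steps are numerous enough to make $\delta_l<(1-\eta)/(1+\eta)$.

We remove this restriction and improve the factor. Let $A$ be symmetric with eigenvalues in $[\mu,\nu]$, $1<\mu<\nu$, and put $\eta=1/\mu$. Our main result, Theorem 4.3, shows that an outer step with any $l\ge1$ CG steps multiplies the energy error by at most $q_l^2$, where $q_l\in(\eta,1)$ solves

$$(1-\delta_l^2)\Big(q-\frac1\mu\Big)\Big(q-\frac1\nu\Big)=\delta_l^2(1-q^2).\tag{1.3}$$

We have $q_l\le\eta+(1-\eta)\delta_l<1$. For fixed $\mu,\nu$ we also have $q_l=\eta+O(\delta_l^2)$, whereas the excess over $\eta$ in (1.2) is of first order. Theorem 4.5 shows that $q_1$ is attained, and that for every $l$ the resulting number of outer steps is at most twice the true worst case, up to rounding. Theorem 4.6 gives the exact one-step factor when preconditioning is allowed. For the same matrices $A$, Theorem 3.4 removes the bound on $\|R\|_2$ for SSOR and for the usual parameter range of SAOR.

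We use the energy function of Noor et al. [11]. The closest work in technique is that of de Klerk, Glineur and Taylor [2], who found the exact rate of the gradient method with exact line search. Lemma 2.2 borrows their way of combining three interpolation inequalities, including their weights. Their theorems do not cover Picard CG, whose steps minimize a quadratic model over a Krylov space. For nonlinear finite element problems, Miraçi, Praetorius and Streitberger [9] obtain energy contraction with inexact solves by running the inner solver until an energy test is passed. No such test is needed here. Our main new tool is Lemma 4.2, a Chebyshev-type bound for CG in shifted norms.

Section 2 recalls the inner solvers and proves an energy estimate. Sections 3 and 4 treat the Picard splitting and Picard CG methods. Section 5 evaluates the bounds, and Section 6 concludes.

## 2. The inner iterations and an energy estimate

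Throughout, $A$ is symmetric with eigenvalues in $[\mu,\nu]$, where $1<\mu<\nu$, and $\eta=1/\mu$. Arithmetic is exact. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_W^2=z^TWz$, $\rho(\cdot)$ for the spectral radius and $\preceq$ for the semidefinite order. Let

$$r(x)=b+|x|-Ax.$$

Solving $Ay=|x|+b$ from the initial guess $x$ amounts to solving $Ad=r$, $r=r(x)$, from the initial guess $0$ and putting $y=x+d$. The inner residual is denoted by $s=r-Ad$.

### 2.1. The splitting iteration method

Let $A=M-N$ with $M$ nonsingular, and let $R=M^{-1}N$. Then $l$ sweeps of $Md^{j+1}=Nd^j+r$ from $d^0=0$ give

$$d=H_lr,\qquad H_l=(I-R^l)A^{-1}.\tag{2.1}$$

If $M$ is symmetric, then $\hat R=A^{1/2}RA^{-1/2}=I-A^{1/2}M^{-1}A^{1/2}$ is symmetric. If also $\rho(R)<1$, then $H_l=A^{-1/2}(I-\hat R^l)A^{-1/2}$ is symmetric positive definite.

### 2.2. The conjugate gradient method

We use the following standard facts [13, Chapter 6]. The result $d$ of $l$ CG steps is the unique vector such that

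$$d\in\mathcal K_l=\operatorname{span}\{r,Ar,\dots,A^{l-1}r\},\qquad s\perp\mathcal K_l.\tag{2.2}$$

This remains true if CG finds the exact solution earlier and stops. Hence $s^Td=0$, $d=p(A)r$ and $s=\xi(A)r$, where $\deg p\le l-1$ and $\xi(\lambda)=1-\lambda p(\lambda)$.

Let $T_l$ and $U_l$ be the Chebyshev polynomials of the first and second kind, and put

$$t(\lambda)=\frac{\nu+\mu-2\lambda}{\nu-\mu},\qquad\delta_l=\frac1{T_l(t(0))}.\tag{2.3}$$

Then $\|s\|_{A^{-1}}\le\delta_l\|r\|_{A^{-1}}$, and $\delta_l\le\delta_1=(\nu-\mu)/(\nu+\mu)$.

### 2.3. The energy estimate

Define

$$f(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx,\qquad E(x)=f(x)-f(x^*).$$

The function $f$ is continuously differentiable, with $\nabla f=-r$.

**Lemma 2.1.** *For all $x,y\in\mathbb R^n$,*

$$(1-\eta)\|x-x^*\|_A^2\le2E(x)\le(1+\eta)\|x-x^*\|_A^2,\tag{2.4}$$

$$4\big(f(y)-f(x)\big)\le-2\big(r(x)+r(y)\big)^T(y-x)+\|y-x\|^2-\big\||y|-|x|\big\|^2.\tag{2.5}$$

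*Proof.* With $u=x-x^*$,

$$E(x)=\tfrac12\|u\|_A^2-\int_0^1\big(|x^*+\tau u|-|x^*|\big)^Tu\,d\tau.$$

The integral has modulus at most $\frac12\|u\|^2\le\frac\eta2\|u\|_A^2$, which gives (2.4).

The trapezoidal rule along the segment from $x$ to $y$ is exact for the quadratic and linear parts of $f$. For real $\alpha,\beta$,

$$\Big|\tfrac12\beta|\beta|-\tfrac12\alpha|\alpha|-\tfrac12(|\alpha|+|\beta|)(\beta-\alpha)\Big|=\tfrac14\big((\beta-\alpha)^2-(|\beta|-|\alpha|)^2\big),$$

since both sides equal $\max\{0,-\alpha\beta\}$. Summing over the coordinates gives (2.5). □

**Lemma 2.2.** *Let $0<q<1$ and suppose that $W=qA-I$ is positive definite. For arbitrary $x,d\in\mathbb R^n$ and $s=r(x)-Ad$,*

$$E(x+d)-q^2E(x)\le\frac q2\Big(\|s\|_{W^{-1}}^2-\|qs+Wd\|_{W^{-1}}^2\Big).\tag{2.6}$$

*In particular, if $s^Td=0$ and*

$$(1-q^2)\|s\|_{W^{-1}}^2\le\|d\|_W^2,\tag{2.7}$$

*then $E(x+d)\le q^2E(x)$.*

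*Proof.* Put $y=x+d$, $u=x-x^*$, $v=y-x^*$, $g=|x|-|x^*|$ and $h=|y|-|x^*|$. Then $r(x)=g-Au$ and $r(y)=h-Av$. By (2.5),

$$\begin{aligned}
4E(x)&\le2u^T(Au-g)+\|u\|^2-\|g\|^2,\\
4E(y)&\le2v^T(Av-h)+\|v\|^2-\|h\|^2,\\
4(E(y)-E(x))&\le2(v-u)^T\big(A(u+v)-g-h\big)+\|v-u\|^2-\|h-g\|^2.
\end{aligned}$$

Add these inequalities with weights $q(1-q)$, $1-q$ and $q$, and complete the square in $h$. The result is

$$4\big(E(y)-q^2E(x)\big)\le2Q-\|h+v-q(u+g)\|^2\le2Q,$$

where

$$Q=v^T(A+I)v-2qv^T(u+g)+2q^2u^Tg-q\|u\|_W^2-q(1-q)\|g\|^2.$$

In terms of $z=v-qg$,

$$Q=z^T(A+I)z+2qz^T(Ag-u)+q\big(\|g\|_W^2-\|u\|_W^2\big).$$

On the other hand, $s=-(Az+Wg)$ and $qs+Wd=qr(x)-d=-(z+Wu)$. Hence

$$\|s\|_{W^{-1}}^2-\|qs+Wd\|_{W^{-1}}^2=z^T(A^2-I)W^{-1}z+2z^T(Ag-u)+\|g\|_W^2-\|u\|_W^2.$$

Since

$$q(A^2-I)W^{-1}-(A+I)=(1-q)(A+I)W^{-1}\succeq0,$$

we obtain (2.6). The last assertion follows by expanding the second square in (2.6). □

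All our extremal examples use the following device. Let $\Sigma$ be diagonal with diagonal entries $\pm1$. Choose $\zeta>0$, $x^*=\zeta\Sigma(1,\dots,1)^T$ and $b=Ax^*-|x^*|$. If $u=x-x^*$ satisfies $\|u\|\le\zeta$, then $|x|=\Sigma x$, and so

$$r(x)=-(A-\Sigma)u,\qquad2E(x)=u^T(A-\Sigma)u.\tag{2.8}$$

## 3. The Picard splitting iteration method

**Algorithm 3.1** (Picard splitting iteration). Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$, choose an integer $l_k\ge1$ and set $x^{k+1}=x^k+H_{l_k}r(x^k)$, with $H_l$ as in (2.1).

**Theorem 3.2.** *Let $M$ be symmetric and $\rho(R)<1$. Define*

$$\theta_l=\max\big\{\rho\big(I-H_l(A-I)\big),\ \rho\big(I-H_l(A+I)\big)\big\}.$$

(a) *If $\theta_{l_k}<1$, then $E(x^{k+1})\le\theta_{l_k}^2E(x^k)$.*

(b) *For every $l$ and $k_0$ there are $b$ and $x^0\ne x^*$ such that, with $l_k\equiv l$, we have $E(x^k)=\theta_l^{2k}E(x^0)$ for $k\le k_0$. If $\theta_l\le1$, one choice of $b$ and $x^0$ works for all $k$.*

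(c) *We have $\theta_l\le\max_\tau\{|\tau^l|+\eta(1-\tau^l)\}$, where $\tau$ runs over the eigenvalues of $R$.*

*Proof.* (a) Write $l=l_k$ and $G=H_l^{-1}-A$, so that $s=Gd$. For $\theta_l\le q<1$, the eigenvalues of $H_l(A\pm I)$ lie in $[1-q,1+q]$. Therefore $(1-q)H_l^{-1}\preceq A-I$ and $A+I\preceq(1+q)H_l^{-1}$, that is,

$$(1-q)G\preceq qA-I,\qquad-(1+q)G\preceq qA-I.$$

A positive combination of these inequalities at $q=\theta_l$ gives $\theta_lA-I\succeq0$. Thus $W=qA-I$ is positive definite for $\theta_l<q<1$.

The eigenvalues $\tau$ of $\hat G=W^{-1/2}GW^{-1/2}$ lie in $[-1/(1+q),1/(1-q)]$, so they satisfy $|\tau|\le1+q\tau$. With $\hat d=W^{1/2}d$ we get

$$\|s\|_{W^{-1}}=\|\hat G\hat d\|\le\|(I+q\hat G)\hat d\|=\|qs+Wd\|_{W^{-1}}.$$

Apply (2.6) and let $q\downarrow\theta_l$.

(b) For one of $\Sigma=\pm I$, the matrix $I-H_l(A-\Sigma)$ has a real eigenvalue of modulus $\theta_l$. Let $x^0-x^*$ be a corresponding eigenvector. While (2.8) applies, each outer step multiplies the error by this eigenvalue. For large $\zeta$, (2.8) applies for $k\le k_0$, and for all $k$ if $\theta_l\le1$.

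(c) We have $(1-\eta)A\preceq A\pm I\preceq(1+\eta)A$, and $H_lA$ has eigenvalues $1-\tau^l>0$. So the eigenvalues of $H_l(A\pm I)$ lie between $(1-\eta)\min(1-\tau^l)$ and $(1+\eta)\max(1-\tau^l)$. This gives (c). □

Part (a) can also be deduced from the fixed-step gradient estimate [2, Theorem 4.2] in the inner product defined by $H_l^{-1}$. The function $E$ does not depend on $l$, so the inner iteration numbers may vary.

**Corollary 3.3.** *Let $M$ be symmetric, and let the eigenvalues of $R$ lie in $\big(-\frac{1-\eta}{1+\eta},\,1\big)$. Then Algorithm 3.1 converges linearly to $x^*$ for every $x^0$ and every sequence $l_k$. If all $l_k$ are even, it suffices that $M$ is symmetric and $\rho(R)<1$.*

*Proof.* The continuous function $|\tau|+\eta(1-\tau)$ is less than $1$ on the stated interval. In both cases, the powers $\tau^{l_k}$ of the eigenvalues stay in a compact subinterval. Use Theorem 3.2(a), (c) and (2.4). □

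The left endpoint cannot be included. For $n=1$, $A=\mu$ and $R=-(1-\eta)/(1+\eta)$ we have $\theta_1=1$, and Theorem 3.2(b) gives a nonconvergent sequence. Hence the constant in [6, Theorem 3.3] cannot be enlarged as a condition on $\|R\|_2$ alone.

We turn to two-step methods, in which a half sweep with $M_1$ is followed by a half sweep with $M_1^T$. Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. The choice $M_1=(D-\gamma L)/\omega$ gives SAOR, and $\gamma=\omega$ gives SSOR.

**Theorem 3.4.** *Suppose that $J=M_1+M_1^T-A$ is positive definite, and let $R=(I-M_1^{-T}A)(I-M_1^{-1}A)$. Then $\rho(R)<1$, and the Picard two-step iteration satisfies*

$$E(x^{k+1})\le\big(\eta+(1-\eta)\rho(R)^{l_k}\big)^2E(x^k)$$

*for all $x^0$ and all $l_k\ge1$. This applies to Picard SSOR for $0<\omega<2$ and to Picard SAOR for $0<\omega\le\gamma<2$.*

*Proof.* Since $M_1+M_1^T$ is positive definite, $M_1$ is nonsingular. We have $R=I-M^{-1}A$, where $M^{-1}=M_1^{-T}JM_1^{-1}$ is symmetric positive definite. So the eigenvalues of $R$ are less than $1$. They are nonnegative, because $\hat R=X^TX$ with $X=I-A^{1/2}M_1^{-1}A^{1/2}$. Theorem 3.2 now gives the estimate. For SAOR,

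$$\omega J=(2-\gamma)D+(\gamma-\omega)A,$$

which is positive definite in the stated range. □

## 4. The Picard CG method

**Algorithm 4.1** (Picard CG). Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$, take $l_k\ge1$ CG steps for $Ad=r(x^k)$ from $d=0$, and set $x^{k+1}=x^k+d$.

The numbers $l_k$ may be prescribed or produced by any stopping rule. By (2.7), we need to compare $s$ and $d$ in norms defined by the shifted matrix $qA-I$, in which CG has no minimizing property.

**Lemma 4.2.** *Let $q>1/\mu$ and $W=qA-I$. After $l\ge1$ CG steps,*

$$K\|s\|_{W^{-1}}^2\le\|d\|_W^2,\qquad K=(\delta_l^{-2}-1)\Big(q-\frac1\mu\Big)\Big(q-\frac1\nu\Big).$$

*Proof.* Write $t=t(\lambda)$, $m=q\lambda-1$, and

$$C=T_l(t(0)),\qquad B=U_{l-1}(t(0)),\qquad S=C^2-1.$$

The identity $T_l^2+(1-t^2)U_{l-1}^2=1$ gives $(t(0)^2-1)B^2=S$. Therefore

$$(1-t^2)B^2=-S(1-\lambda/\mu)(1-\lambda/\nu),$$

because these two quadratics in $\lambda$ agree at $0$, $\mu$ and $\nu$. As in the classical Bernstein–Szegő construction of weighted extremal polynomials, consider the polynomials in $\lambda$

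$$P=CmT_l(t)-B(1-t^2)U_{l-1}(t),\qquad V=CmU_{l-1}(t)+BT_l(t).$$

The same identity gives $P^2+(1-t^2)V^2=C^2m^2+(1-t^2)B^2$. Substitute $1-\lambda/\mu=(q-1/\mu)\lambda-m$, and likewise for $\nu$. We obtain

$$P^2+(1-t^2)V^2=m^2+2\tau\lambda m-K\lambda^2,\qquad\tau=\frac S2\Big(2q-\frac1\mu-\frac1\nu\Big).\tag{4.1}$$

At $\lambda=0$ we have $m=-1$, $V=0$ and $P=-C^2+S=-1$. Differentiating (4.1) at $0$ then yields $P'(0)=q+\tau$.

Let $p$ and $\xi$ be the CG polynomials of Section 2.2. Since $\xi(0)=1$, the polynomial $P-m-\tau\lambda\xi$ has a double zero at $0$. Its degree is at most $l+1$, so

$$P-m-\tau\lambda\xi=\lambda^2\chi,\qquad\deg\chi\le l-1.$$

Using $\lambda p=1-\xi$ and (4.1), we find for $\lambda\in[\mu,\nu]$ that

$$\begin{aligned}
m\lambda^2\Big(mp^2-\frac{K\xi^2}m-2\xi\chi\Big)
&=m^2(1-\xi)^2-K\lambda^2\xi^2-2m\xi(P-m-\tau\lambda\xi)\\
&=m^2-2mP\xi+(m^2+2\tau\lambda m-K\lambda^2)\xi^2\\
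&=(m-P\xi)^2+(1-t^2)V^2\xi^2\ \ge\ 0.
\end{aligned}$$

Since $m>0$ on $[\mu,\nu]$, the spectral theorem gives

$$\|d\|_W^2-K\|s\|_{W^{-1}}^2\ge2s^T\chi(A)r.$$

The right-hand side is zero by (2.2). □

Dividing by $q$ and letting $q\to\infty$ recovers the classical bound $\|s\|_{A^{-1}}\le\delta_l\|r\|_{A^{-1}}$.

**Theorem 4.3.** *Let $A$ be symmetric with eigenvalues in $[\mu,\nu]$, $1<\mu<\nu$. For each $l\ge1$, equation (1.3) has a unique root $q_l$ in $(\eta,1)$. For every $b$, every $x^0$ and all $l_k\ge1$, Algorithm 4.1 satisfies*

$$E(x^{k+1})\le q_{l_k}^2E(x^k),\qquad\|x^k-x^*\|_A\le\sqrt{\frac{1+\eta}{1-\eta}}\,\Big(\prod_{j<k}q_{l_j}\Big)\|x^0-x^*\|_A.\tag{4.2}$$

*Moreover,*

$$q_l\le\bar q_l:=\eta+(1-\eta)\delta_l\le q_1=\frac{\nu-\mu+2}{\nu+\mu}<1,\tag{4.3}$$

$$q_l-\eta\le\frac{1-\eta^2}{\eta-1/\nu}\cdot\frac{\delta_l^2}{1-\delta_l^2}.\tag{4.4}$$

*In particular, $x^k\to x^*$ linearly.*

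*Proof.* Write $\delta=\delta_l$, and let $F(q)$ be the left side of (1.3) minus the right side. The function $F$ is strictly increasing on $[\eta,1]$, and $F(\eta)<0<F(1)$. Hence $q_l$ exists and is unique.

For $q=q_l$, equation (1.3) says that $K=1-q^2$. So Lemma 4.2 gives (2.7). Since $s^Td=0$, Lemma 2.2 gives the first inequality in (4.2), and (2.4) gives the second.

From $\bar q_l-\eta=(1-\eta)\delta$ and $1-\bar q_l=(1-\eta)(1-\delta)$ we compute

$$F(\bar q_l)=(1-\eta)\delta(1-\delta)\Big(\frac{1-\delta}\mu-\frac{1+\delta}\nu\Big).$$

This is nonnegative because $\delta\le(\nu-\mu)/(\nu+\mu)$, and it vanishes for $l=1$. This proves (4.3). Finally, (4.4) follows from (1.3) and $q_l>\eta$. □

The condition $\mu>1$ cannot be relaxed to $\mu\ge1$. For $n=1$, $A=1$, $b=-1$ and $x^0=0$, the iterates alternate between $0$ and $-1$.

For lower bounds we prescribe the CG polynomial. The idea goes back to Greenbaum [3].

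**Lemma 4.4.** *Let $0<\lambda_0<\dots<\lambda_l$ and $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_l)$. Let $\xi$ be a polynomial of degree at most $l$ with $\xi(0)=1$ and $(-1)^i\xi(\lambda_i)>0$ for all $i$. Suppose that, for some $c>0$,*

$$r_i^2=\frac c{\big|\xi(\lambda_i)\prod_{j\ne i}(\lambda_i-\lambda_j)\big|},\qquad i=0,\dots,l.\tag{4.5}$$

*Then $l$ CG steps for $\Lambda d=r$ give $s=\xi(\Lambda)r$.*

*Proof.* We have $r_i^2\xi(\lambda_i)=(-1)^lc/\prod_{j\ne i}(\lambda_i-\lambda_j)$. Thus $\sum_ir_i^2\xi(\lambda_i)\chi(\lambda_i)$ is a multiple of the $l$-th divided difference of $\chi$, which vanishes when $\deg\chi<l$. Hence $d=\Lambda^{-1}(I-\xi(\Lambda))r$ satisfies (2.2). □

**Theorem 4.5.** *Let $1<\mu<\nu$. Put $\underline q_1=q_1$, and $\underline q_l=\max\{\eta,\,1/T_l(t(1))\}$ for $l\ge2$. For each $l$ there are a diagonal matrix $A$ with extreme eigenvalues $\mu,\nu$, a vector $b$ and a point $x^0\ne x^*$ such that Algorithm 4.1 with $l_k\equiv l$ satisfies*

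$$E(x^k)=\underline q_l^{\,2k}E(x^0)\qquad\text{for all }k.$$

*Moreover, $\underline q_l\ge q_l^{\,c_l}$, where $c_l=\min\{2,1/\delta_l\}$.*

*Proof.* We use (2.8) with $\zeta\ge\|x^0-x^*\|$. In each case below, one outer step multiplies every component of $u=x-x^*$ by $\pm\underline q_l$. The same then holds for $r$, so the conditions imposed on $r$ persist, and (2.8) remains valid. This gives the formula for $E(x^k)$.

*Case $l=1$.* Take $A=\operatorname{diag}(\mu,\nu)$ and $\Sigma=\operatorname{diag}(1,-1)$. Choose $u$ so that the two components of $r$ have the same nonzero modulus. Then $d=2r/(\mu+\nu)$, and the multipliers are

$$1-\frac{2(\mu-1)}{\mu+\nu}=q_1,\qquad1-\frac{2(\nu+1)}{\mu+\nu}=-q_1.$$

*Case $l\ge2$ and $\underline q_l=\eta$.* Take $A=\operatorname{diag}(\mu,\nu)$, $\Sigma=I$ and $u=(1,0)^T$. The inner solve is exact, and the multiplier is $\eta$.

*Case $l\ge2$ and $\delta':=1/T_l(t(1))>\eta$.* Put $\varphi(\lambda)=\delta'T_l(t(\lambda))$, so that $\varphi(1)=1$. Define the polynomials

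$$p=\frac{1-\varphi}{\lambda-1},\qquad\xi=1-\lambda p=\frac{\lambda\varphi-1}{\lambda-1}.$$

Let $t(\lambda_i)=\cos(i\pi/l)$ for $i=0,\dots,l$. Then $\varphi(\lambda_i)=(-1)^i\delta'$. Since $\lambda_i\delta'\ge\mu\delta'>1$, we have $(-1)^i\xi(\lambda_i)>0$. Take $A=\Lambda$ and $\Sigma=I$, and choose $u$ so that $r$ satisfies (4.5). By Lemma 4.4, the next error is

$$u-p(A)(A-I)u=\varphi(A)u,$$

and the multipliers are $\pm\delta'$.

It remains to compare $\underline q_l$ with $q_l$ for $l\ge2$. Write $\delta=\delta_l$ and $\bar q=\bar q_l$. The polynomial $T_l$ is convex on $[1,\infty)$, with $T_l(1)=1$. Also $t(1)-1=(1-\eta)(t(0)-1)$. Hence

$$\frac1{\delta'}-1\le(1-\eta)\Big(\frac1\delta-1\Big)=\frac{1-\bar q}\delta.\tag{4.6}$$

It follows that $\log(1/\delta')\le\delta^{-1}\log(1/\bar q)$, that is, $\delta'\ge\bar q^{\,1/\delta}$.

If $\delta(1+\bar q)\ge\bar q$, then (4.6) gives $1/\delta'\le1+(1-\bar q^2)/\bar q\le1/\bar q^2$. Otherwise $(1-\delta)(1+\bar q)>1$, and then $1-\eta=(1-\bar q)/(1-\delta)\le1-\bar q^2$. In both cases $\underline q_l\ge\bar q^2$. Now use $q_l\le\bar q$. □

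For $0<\varepsilon<1$, let $N_l(\varepsilon)$ be the least number of outer steps, with $l_k\equiv l$, that guarantees $E(x^k)\le\varepsilon^2E(x^0)$ for all problems with the given $\mu$ and $\nu$. Theorems 4.3 and 4.5 give

$$\frac1{c_l}\cdot\frac{\log\varepsilon}{\log q_l}\le N_l(\varepsilon)\le\Big\lceil\frac{\log\varepsilon}{\log q_l}\Big\rceil,$$

with equality on the right for $l=1$. We always have $c_l\le2$. For fixed $l$, $c_l\to1$ as $\nu/\mu\to\infty$, uniformly in $\mu$.

We next allow a symmetric positive definite preconditioner $M$ such that the ratio of the extreme eigenvalues of $M^{-1}A$ is at most $\kappa$, where $\kappa>1$. After $l$ preconditioned CG steps we have [13, Chapters 6 and 9]

$$s^Td=0,\qquad\|s\|_{A^{-1}}\le\delta\|r\|_{A^{-1}},\tag{4.7}$$

with $\delta=1/T_l\big(\frac{\kappa+1}{\kappa-1}\big)$.

**Theorem 4.6.** *If a step $d$ satisfies (4.7) with $r=r(x)$ and some $\delta\in(0,1)$, then*

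$$E(x+d)\le\hat q^{\,2}E(x),\qquad\hat q=\eta(1-\delta^2)+\delta\sqrt{1-\eta^2(1-\delta^2)}<1.$$

*For every $\mu>1$, $\kappa>1$ and $l\ge1$, equality holds for $l$ preconditioned CG steps with $A=\mu I$, $n=l+1$, $\delta=1/T_l\big(\frac{\kappa+1}{\kappa-1}\big)$ and suitable $M$, $b$ and $x\ne x^*$.*

*Proof.* The number $q=\hat q$ is the root in $(\eta,1)$ of

$$(1-\delta^2)(q-\eta)^2=\delta^2(1-q^2).\tag{4.8}$$

Since $s^Td=0$, we have $\|r\|_{A^{-1}}^2=\|s\|_{A^{-1}}^2+\|d\|_A^2$. Therefore $(1-\delta^2)\|s\|_{A^{-1}}^2\le\delta^2\|d\|_A^2$. As $W\succeq(q-\eta)A$,

$$(1-q^2)\|s\|_{W^{-1}}^2\le\frac{1-q^2}{q-\eta}\cdot\frac{\delta^2}{1-\delta^2}\|d\|_A^2=(q-\eta)\|d\|_A^2\le\|d\|_W^2.$$

Lemma 2.2 gives the bound.

For sharpness, let $\xi$ be the Chebyshev polynomial of degree $l$ for $[1,\kappa]$, normalized by $\xi(0)=1$. Let $\Lambda$ be the diagonal matrix of its $l+1$ extremal points, at which $|\xi|=\delta$. Take $A=\mu I$ and $M=\mu\Lambda^{-1}$. Preconditioned CG is then CG for $M^{-1/2}AM^{-1/2}=\Lambda$ with right-hand side $M^{-1/2}r$. By Lemma 4.4, there is $r\ne0$ with $s=\xi(\Lambda)r$. Thus

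$$\|s\|^2=\delta^2\|r\|^2,\qquad\mu^2\|d\|^2=(1-\delta^2)\|r\|^2.$$

Put $w=q\mu-1$, $g=-s/w$ and $u=qg-d$. Then $g-\mu u=s+\mu d=r$. By $s^Td=0$ and (4.8),

$$w^2\|u\|^2=\big(q^2\delta^2+(q-\eta)^2(1-\delta^2)\big)\|r\|^2=\delta^2\|r\|^2=w^2\|g\|^2.$$

So there is a symmetric orthogonal matrix $\Sigma$ with $\Sigma u=g$. An orthogonal change of coordinates, applied also to $M$, makes $\Sigma$ diagonal and leaves $A$ unchanged.

Use (2.8) with $\zeta\ge\|u\|$ and $x=x^*+u$. Then $r(x)=r$ and $x+d=x^*+qg$, so

$$2E(x+d)=q^2\big(\mu\|g\|^2-g^Tu\big)=q^2\big(\mu\|u\|^2-u^Tg\big)=2q^2E(x).\qquad\square$$

**Remark 4.7.** Suppose that an arbitrary inner solver returns $\tilde d$ with $\|r-A\tilde d\|_{A^{-1}}\le\delta\|r\|_{A^{-1}}$, where $\delta<1$ and $r\neq0$. Then $d=(r^T\tilde d/\|\tilde d\|_A^2)\,\tilde d$ satisfies (4.7), because this rescaling minimizes $\|r-Ad\|_{A^{-1}}$ along $\tilde d$. So, with one extra product with $A$ per outer step, Theorem 4.6 also covers nonsymmetric splittings that contract the $A$-norm, such as Gauss–Seidel.

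**Remark 4.8.** The standard descent inequality $f(x+d)\le f(x)-r^Td+\frac12\|d\|_{A+I}^2$ and the bound $2E(x)\le\|r\|_{(A-I)^{-1}}^2$ already show that steps satisfying (4.7) converge. They give the energy factor $1-(1-\eta)^2(1-\delta^2)$. Its distance from $1$ is quadratic in $1-\eta$, while the true order is linear.

**Remark 4.9.** The upper bounds above use the absolute value only through Lemma 2.1. If $\phi=\nabla\psi$ is 1-Lipschitz, then [15]

$$\Big|\psi(y)-\psi(x)-\tfrac12(\phi(x)+\phi(y))^T(y-x)\Big|\le\tfrac14\big(\|y-x\|^2-\|\phi(y)-\phi(x)\|^2\big).$$

Hence the same upper bounds hold for the weakly nonlinear system $Ax-\phi(x)=b$, with $f(x)=\frac12x^TAx-\psi(x)-b^Tx$.

## 5. Numerical examples

The numbers in this section are values of the formulas above, not results of computer runs.

**Example 5.1.** The matrix $A=\operatorname{tridiag}(-1,4,-1)$ of [6, Example 5.3] has its eigenvalues in $[2,6]$ for every $n$.

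**Example 5.2.** Take $\mu=1.25$ and $\nu=125$, so that $\eta=0.8$ and $\nu/\mu=100$.

Table 1: Convergence factors of Picard CG per outer step.

| $[\mu,\nu]$ | $l$ | Bound (1.2) of [6] | Upper bound $q_l$ | Attained factor $\underline q_l$ |
|---|---|---|---|---|
| $[2,6]$ | 1 | 1.2500 | 0.7500 | 0.7500 |
| | 2 | 0.7143 | 0.5396 | 0.5000 |
| | 3 | 0.5577 | 0.5033 | 0.5000 |
| $[1.25,125]$ | 1 | 2.5644 | 0.9960 | 0.9960 |
| | 5 | 1.9635 | 0.9203 | 0.9069 |
| | 10 | 1.2754 | 0.8286 | 0.8000 |
| | 15 | 0.9770 | 0.8043 | 0.8000 |

The last column is attained by the problems of Theorem 4.5 with the same $\mu$ and $\nu$. By (4.2), the columns are comparable as $A$-norm rates, since passing from the energy to the $A$-norm costs a constant only once. In Example 5.2, the bound (1.2) is below $1$ only for $l\ge15$. At $l=15$, the factor $q_l$ is already close to the factor $0.8$ of the exact Picard iteration.

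## 6. Conclusion

For symmetric positive definite $A$ with $\|A^{-1}\|_2<1$, the Picard CG method and the Picard SSOR method with $0<\omega<2$ converge for all inner iteration numbers. We obtained exact one-step factors for convergent symmetric splittings, for preconditioned CG and for one unpreconditioned CG step. For $l\ge2$ unpreconditioned steps we have not determined the exact factor; it lies between $q_l^2$ and $q_l$.

These results describe the Picard methods and do not make them optimal. When $\eta$ is near $1$, an accelerated gradient method [10] applied to $f$ has a better worst-case bound. Our arguments also rely on the symmetry of $A$, and they give no information in the nonsymmetric case.
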